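# Randomized Second-Order Methods for Symmetric Dual Programs with Well-Conditioned Diagonal Blocks and Arbitrary Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order symmetric dual pair contains the two diagonal Hessian blocks of its kernel, but not the mixed block. We ask how many evaluations of the kernel and its first two derivatives are needed to approximate the saddle point when the diagonal blocks are uniformly definite, with a fixed condition number, and the mixed block is merely continuous. With $N$ variables in two equal blocks, a deterministic method needs order $N$ evaluations to halve the error. For smooth pairs without sign constraints, a randomized method needs only $\exp(O(\sqrt{\log N}))=N^{o(1)}$. For the nondifferentiable pair of Hou and Yang, with arbitrary support functions, it needs $O(N^{1/7}\log N)$. No bound on the mixed block or on third derivatives enters these counts.

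## 1. INTRODUCTION

The symmetric dual programs of Dorn [6] and of Dantzig, Eisenberg, and Cottle [5] are built from one kernel $f(x,y)$, and a saddle point of the kernel solves both programs. Hessian terms were added by Mond [14] and by Bector and Chandra [3], and support functions by Mond and Schechter [15]. Hou and Yang [8] combined the two extensions.

The programs in [8] contain $\nabla_{xx}f$ and $\nabla_{yy}f$, and the duality theorems there place no bound on the coupling $\nabla_{xy}f$. This suggests a computational question. Do the two diagonal blocks also control the cost of finding the saddle point?

The usual complexity bounds require more information. First-order methods pay in proportion to the size of the coupling, as shown by Zhang, Hong, and Zhang [21]; see [22] for nonlinear coupling. Second-order methods pay instead for a Lipschitz constant of the whole Hessian [16, 4], or assume joint self-concordance [18]. Cutting-plane methods [9] depend only logarithmically on the size of the data, but make on the order of $N$ or more evaluations, where $N$ is the number of variables. Fomin and Gasnikov [7] also avoid coupling assumptions, with counts that grow as a power of the dimension of one block.

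We assume that $f$ is twice continuously differentiable on $\mathbb R^n\times\mathbb R^m$ and that the eigenvalues of $\nabla_{xx}f$ and $-\nabla_{yy}f$ lie in $[1,\kappa]$. We count evaluations of $(f,\nabla f,\nabla^2f)$ and regard all other work as free. For fixed $\kappa>1$, the cost of halving a given bound on the distance to the saddle point is as follows.

- A deterministic method needs more than $\min(n,m)/2-1$ evaluations, even for smooth pairs without sign constraints (Theorem 3.1).
- For those same pairs, a randomized method needs only $\exp(O(\sqrt{\log N}))$ evaluations (Theorem 3.2).
- For the full pair of [8], a randomized method needs only $O(N^{1/7}\log N)$ evaluations (Theorem 3.3).

For $n=m$, the first two statements give a superpolynomial separation between deterministic and randomized methods. We know of no earlier separation of this size for smooth, strongly convex-concave problems. It cannot occur with one block, where gradient descent already has a dimension-free rate.

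The proofs rest on an inequality of Korn type. At a Gaussian point, the diagonal blocks control the fluctuation of the mixed block in a weak norm, with only logarithmic dependence on the dimension. This gives no comparable bound in the operator norm. However, the weak norm is submultiplicative on independent random matrices, and this is enough to construct a Newton step.

## 2. NOTATIONS AND PRELIMINARIES

Let $n,m\ge1$, $N=n+m$, and $\zeta=(x,y)\in\mathbb R^N$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. We put $\|P\|_4=\|P^TP\|_F^{1/2}$. The symbol $\operatorname{av}$ denotes an arithmetic mean, and $\xi$ is a standard Gaussian vector in $\mathbb R^N$. The letter $c$ denotes absolute constants, and from now on the constants in $O(\cdot)$ are absolute as well.

**Definition 2.1.** For $\kappa\ge1$, the class $\mathcal K(\kappa)$ consists of all $f\in C^2(\mathbb R^n\times\mathbb R^m)$ such that, at every point,

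$$I\preceq\nabla_{xx}f\preceq\kappa I,\qquad I\preceq-\nabla_{yy}f\preceq\kappa I .$$

For such a kernel put

$$T=(\nabla_xf,-\nabla_yf),\qquad W=\begin{pmatrix}0&\nabla_{xy}f\\-(\nabla_{xy}f)^T&0\end{pmatrix}.$$

Then $W$ is the skew-symmetric part of the Jacobian of $T$, and

$$(T(\zeta')-T(\zeta))^T(\zeta'-\zeta)\ge|\zeta'-\zeta|^2. \tag{1}$$

Let $C\subset\mathbb R^n$ and $D\subset\mathbb R^m$ be nonempty compact convex sets with support functions $s(\cdot\mid C)$ and $s(\cdot\mid D)$. The pair of [8] is the following.

**Primal Problem (P).** Minimize $f(x,y)+s(x\mid C)-y^Tz-\frac12p^T\nabla_{yy}f(x,y)p$ subject to $z\in D$ and

$$\nabla_yf(x,y)-z+\nabla_{yy}f(x,y)p\le0,\qquad y^T[\nabla_yf(x,y)-z+\nabla_{yy}f(x,y)p]\ge0 .$$

**Dual Problem (D).** Maximize $f(u,v)-s(v\mid D)+u^Tw-\frac12r^T\nabla_{xx}f(u,v)r$ subject to $w\in C$ and

$$\nabla_xf(u,v)+w+\nabla_{xx}f(u,v)r\ge0,\qquad u^T[\nabla_xf(u,v)+w+\nabla_{xx}f(u,v)r]\le0 .$$

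The *free pair* is obtained by taking $C=\{0\}$, $D=\{0\}$ and replacing the two vector inequalities by equations.

**Definition 2.2.** For (P), (D), let $\mathcal A$ be the subdifferential of the function equal to $s(x\mid C)+s(y\mid D)$ on $\mathbb R^N_+$ and to $+\infty$ elsewhere. For the free pair, let $\mathcal A=0$. The *saddle point* of the pair is the solution $\zeta^*=(x^*,y^*)$ of $0\in T(\zeta^*)+\mathcal A(\zeta^*)$.

It exists and is unique by (1) and the maximal monotonicity of $\mathcal A$. Writing out the inclusion gives $w^*\in\partial s(x^*\mid C)$ and $z^*\in\partial s(y^*\mid D)$ such that $(x^*,y^*,z^*,0)$ is primal feasible, $(x^*,y^*,w^*,0)$ is dual feasible, and their objective values agree. Both points are therefore optimal whenever weak duality holds, for example under the hypotheses of [8, Theorem 3.1].

**Definition 2.3.** A *method* is given $\kappa$, $\mathcal A$, a point $\zeta_0$, and $R>0$ with $|\zeta_0-\zeta^*|\le R$. It learns about $f$ only through *evaluations*, each of which returns $f$, $\nabla f$, and $\nabla^2f$ at a point of its choice in $\mathbb R^N$. All other computations are exact and are not counted.

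**Remark 2.1.** (i) The substitution $f\mapsto R^{-2}f(\zeta_0+R\,\cdot)$, $\mathcal A\mapsto R^{-1}\mathcal A(\zeta_0+R\,\cdot)$ preserves $\mathcal K(\kappa)$ and maximal monotonicity. In proving upper bounds we may thus take $\zeta_0=0$ and $R=1$.

(ii) Suppose that $q$ evaluations give a point within $R/6$ of $\zeta^*$ with probability at least $3/4$. Then $O(qk\log(2k/\gamma))$ evaluations give a point within $2^{-k}R$ with probability at least $1-\gamma$. Indeed, after $O(\log(2k/\gamma))$ independent runs, a majority succeed with probability at least $1-\gamma/k$. Any output within $R/3$ of a majority of the outputs is then within $R/2$ of $\zeta^*$. Repeat this $k$ times.

**Definition 2.4.** The *strong* and *weak* norms of a random matrix $X$ are

$$\|X\|_s=(\mathbb E\|X\|_F^2)^{1/2},\qquad \|X\|_w=\sup\big\{(\mathbb E\|PXQ\|_F^2)^{1/2}:\ \|P\|_4\le1,\ \|Q\|_4\le1\big\},$$

where $P$ and $Q$ are deterministic matrices of compatible sizes. A random vector is treated as a matrix with one column.

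Both norms satisfy the triangle inequality and are invariant under transposition. Neither increases when we subtract the mean or multiply by a deterministic matrix of operator norm at most one. Averaging $K$ independent centered copies divides both by $\sqrt K$.

**Lemma 2.1.** *Let $X$ and $Y$ be random matrices with at most $N$ rows and columns. Then*

(i) $\|\mathbb EX\|\le\|X\|_w\le(\mathbb E\|X\|^2)^{1/2}\le\|X\|_s\le\sqrt N\,\|X\|_w$;

(ii) $\|\mathbb E\,YQQ^TY^T\|_F\le\|Y\|_w^2\|Q\|_4^2$ *for deterministic $Q$;*

(iii) $\|XY\|_w\le\|X\|_w\|Y\|_w$ *if $X$ and $Y$ are independent.*

*Proof.* For (i), use matrices $P,Q$ of rank one, then Hölder's inequality $\|PXQ\|_F\le\|P\|_4\|X\|\|Q\|_4$, and finally $P=N^{-1/4}I$, $Q=N^{-1/4}I$. Assertion (ii) holds because $\|\Gamma\|_F=\sup\{\operatorname{tr}P\Gamma P^T:\|P\|_4\le1\}$ for $\Gamma\succeq0$. For (iii), put $\Gamma=\mathbb E\,YQQ^TY^T$. Independence gives $\mathbb E\|PXYQ\|_F^2=\mathbb E\|PX\Gamma^{1/2}\|_F^2$, and $\|\Gamma^{1/2}\|_4\le\|Y\|_w\|Q\|_4$ by (ii). ∎

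The next lemma contains all that we use about the coupling. Part (i) is an estimate of Zygmund type, akin to the rigidity theorems for small strains of John [11] and Kalton [12]. Part (ii) refines the Fourier proof of Korn's inequality. Throughout,

$$\ell=c_0\,\kappa\log(N\kappa),$$

where $c_0$ is a sufficiently large absolute constant. In particular $\ell\ge10^4$.

**Lemma 2.2 (Control of the Coupling).** *Let $f\in\mathcal K(\kappa)$. Then $\overline W=\mathbb EW(\xi)$ exists, and the following hold.*

(i) *For $|\zeta|,|\zeta'|\le10N$,*
$$|T(\zeta')-T(\zeta)-\overline W(\zeta'-\zeta)|\le\ell|\zeta'-\zeta|+1 .$$

(ii) $\|W(\xi)-\overline W\|_w\le\ell$.

(iii) *Given a random vector $h$, four evaluations with fresh randomness produce a vector $\overline Wh+\eta$ such that $\mathbb E(\eta\mid h)=0$, $\|\eta\|_w\le\ell\|h\|_w$, and $\|\eta\|_s\le\ell\|h\|_s$.*

*Proof. Step 1: splitting the kernel.* The function $f(\cdot,y)$ differs from its affine interpolant at $n+1$ fixed affinely independent points by at most a constant times $1+|x|^2$, uniformly in $y$. The interpolated values grow at most quadratically in $y$. Hence $f$ has polynomial growth, and we may define

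$$\delta=\frac1{4N\kappa},\qquad f_\delta(\zeta)=\mathbb Ef(\zeta+\delta\xi),\qquad\phi=f-f_\delta .$$

The diagonal Hessian blocks of $f_\delta$ and of $\phi$ have norm at most $\kappa$. Smoothing one block at a time gives $|\phi|\le\kappa N\delta^2/2$. For a unit vector $u$ in either block and any $s>0$, Taylor's formula gives $|\partial_u\phi|\le s^{-1}\sup|\phi|+\kappa s/2$. Taking $s=\delta\sqrt N$, we obtain

$$|\phi|\le\frac1{32N},\qquad|\nabla\phi|\le\frac1{2\sqrt N}. \tag{2}$$

*Step 2: the smoothed part.* Fix unit vectors $u$ and $v$ in the first and second block, and put $\beta=\partial_u\partial_vf_\delta$. Among any three block directions, two lie in the same block. Apply those two derivatives to $f$ and the third to the Gaussian density. A unit directional derivative of that density has $L^1$ norm at most $1/\delta$, so $\beta$ is Lipschitz with constant $2\kappa/\delta$.

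Let $\Delta_a$ denote the forward difference with increment $a$, and put $\beta_s=s^{-2}\Delta_{su}\Delta_{sv}f_\delta$. This is the mean of $\beta$ over a square of side $s$. For $a$ in the first block, $|\Delta_a\Delta_{su}f_\delta|\le\kappa s|a|$, and hence $|\Delta_a\beta_s|\le2\kappa|a|/s$. The second block is treated in the same way. Thus $\beta_s$ is Lipschitz with constant $3\kappa/s$.

The function $\beta_{2s}$ is the mean of four translates of $\beta_s$ by at most $\sqrt2\,s$, so $|\beta_{2s}-\beta_s|\le c\kappa$. Also $|\beta_\delta-\beta|\le c\kappa$. Pass from $\beta$ to $\beta_s$ with the least $s=2^j\delta\ge|\zeta|$, $j\ge0$, and compare the points $\zeta$ and $0$. This gives

$$\|\nabla_{xy}f_\delta(\zeta)-\nabla_{xy}f_\delta(0)\|\le c\kappa\log(2+|\zeta|/\delta). \tag{3}$$

Let $W_0$ be the skew matrix formed from $\nabla_{xy}f_\delta(0)$. By (2) and (3), whenever $|\zeta|,|\zeta'|\le r$,

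$$|T(\zeta')-T(\zeta)-W_0(\zeta'-\zeta)|\le c\kappa\log(2+r/\delta)\,|\zeta'-\zeta|+1. \tag{4}$$

*Step 3: the remainder.* Let $\chi$ be the square root of the standard Gaussian density, and put $F=\chi\phi$. Then $\nabla^2F=\chi(\nabla^2\phi+Z)$, where

$$Z=-\tfrac12(\zeta\nabla\phi^T+\nabla\phi\,\zeta^T)+\phi\,(\tfrac14\zeta\zeta^T-\tfrac12I).$$

By (2), $\mathbb E\|Z(\xi)\|^2\le1$. Hence $\int\|\nabla_{xx}F\|^2$ and $\int\|\nabla_{yy}F\|^2$ are at most $(\kappa+1)^2$.

Let $\|P\|_4,\|Q\|_4\le1$, and let $(\omega,\omega')$ be the Fourier variables of $(x,y)$. Plancherel's theorem and the Cauchy–Schwarz inequality give

$$\begin{aligned}\int\|P\,\nabla_{xy}F\,Q\|_F^2&=\int|P\omega|^2|Q^T\omega'|^2|\hat F|^2\\&\le\Big(\int|P\omega|^4|\hat F|^2\Big)^{1/2}\Big(\int|Q^T\omega'|^4|\hat F|^2\Big)^{1/2}\\&=\Big(\int\|P\,\nabla_{xx}F\,P^T\|_F^2\Big)^{1/2}\Big(\int\|Q^T\nabla_{yy}F\,Q\|_F^2\Big)^{1/2}\le(\kappa+1)^2 .\end{aligned}$$

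Therefore $\|\nabla_{xy}\phi(\xi)\|_w\le\kappa+2$. Together with (3), this gives $\|W(\xi)-W_0\|_w\le c\kappa\log(N\kappa)$. It follows that $\overline W$ exists and

$$\|\overline W-W_0\|+\|W(\xi)-\overline W\|_w\le c\kappa\log(N\kappa). \tag{5}$$

Assertions (i) and (ii) follow from (4) and (5).

*Step 4: products.* Split $h$ into its two blocks and treat each with two evaluations. Suppose, then, that $h$ lies in one block. If $h=0$, return zero. Otherwise put $u=h/|h|$. Draw a standard Gaussian vector $\xi'$ in $u^\perp$ and, independently, the length $a$ of a standard Gaussian vector in $\mathbb R^3$. Put $\xi^\pm=\xi'\pm au$ and return

$$\frac{|h|}{2a}\,\Pi\big(T(\xi^+)-T(\xi^-)\big), \tag{6}$$

where $\Pi$ is the projection onto the other block.

If $\tau$ is independent and uniform on $[-1,1]$, then $a\tau$ is standard normal. Hence $\xi=\xi'+a\tau u$ is standard Gaussian and independent of $h$. The vector (6) equals $\mathbb E(W(\xi)h\mid h,\xi',a)$. Its error $\eta$ is therefore centered given $h$. By Jensen's inequality and Lemma 2.1(iii),

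$$\|\eta\|_w\le\|W(\xi)-\overline W\|_w\|h\|_w .$$

On the other hand, $\Pi\overline Wh=\overline Wh$, so (4) and (5) give

$$|\eta|\le|h|\Big(c\kappa\log(N\kappa)+c\kappa\log(2+|\xi^+|/\delta)+\frac1{2a}\Big).$$

Since $\mathbb E|\xi^+|^2=N+2$ and $\mathbb Ea^{-2}=1$, we obtain $\|\eta\|_s\le c\kappa\log(N\kappa)\|h\|_s$. Adding the two blocks proves (iii). ∎

## 3. COMPLEXITY OF THE SYMMETRIC DUAL PAIRS

We begin with the lower bound. It combines the chain construction of Nemirovski [17] with a local modification that hides the mixed block. Hessians are hidden in a similar spirit by Arjevani and Shamir [2].

**Theorem 3.1 (Deterministic Methods).** *Let $\kappa>1$ and $q\le\min(n,m)/2-1$. For every deterministic method for the free pair that makes at most $q$ evaluations, there is a $C^\infty$ kernel in $\mathcal K(\kappa)$ with $|\zeta_0-\zeta^*|<R$ on which the output is farther than $0.9R$ from $\zeta^*$.*

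*Proof.* Take $\zeta_0=0$ and $R=1$, and put $k=q+1$, $\mu=(1+\kappa)/2$. Fix positive numbers $\alpha_1,\dots,\alpha_k$ with $\sum\alpha_i^2<1$ and $\alpha_k>0.9$. For orthonormal systems $u_1,\dots,u_k\in\mathbb R^n$ and $v_1,\dots,v_k\in\mathbb R^m$, and with $u_{k+1}=0$, let

$$B=\sigma\sum_{i=1}^k\alpha_i^{-1}(u_i-u_{i+1})v_i^T,\qquad f_0=\tfrac\mu2(|x|^2-|y|^2)+x^TBy-\sigma u_1^Tx .$$

The saddle point of $f_0$ solves $\mu x+By=\sigma u_1$, $B^Tx=\mu y$. It lies in the span of the two systems, and its coordinates do not depend on their choice. As $\sigma\to\infty$, it tends to $(0,\sum\alpha_iv_i)$. Fix $\sigma$ so large that $|\zeta^*|<1$ and $v_k^Ty^*>0.9$.

Choose $u_1$ arbitrarily. When the method asks for its $j$th evaluation, at $\zeta_j=(x_j,y_j)$, choose

$$u_{j+1}\perp u_1,\dots,u_j,x_1,\dots,x_j,\qquad v_j\perp v_1,\dots,v_{j-1},y_1,\dots,y_j .$$

Under these rules, $By_j$ and $B^Tx_j$ do not depend on later choices. Return $f_0(\zeta_j)$, $\nabla f_0(\zeta_j)$, and the matrix $\operatorname{diag}(\mu I,-\mu I)$. We may assume that exactly $q$ evaluations are made. Call the output $(x_k,y_k)$ and choose $v_k$ by the same rule. The dimensions permit all these choices. Since $v_k^Ty_j=0$ for $j\le k$, the output and all evaluation points are farther than $0.9$ from $\zeta^*$.

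It remains to realize the answers by a kernel. For any $r_0,\tau>0$ there is a smooth function $\chi$, equal to one near zero and to zero on $[r_0,\infty)$, with $r|\chi'(r)|+r^2|\chi''(r)|\le\tau$. One takes a slowly varying function of $\log r$. Put

$$f(\zeta)=f_0(\zeta)-\sum_j\chi(|\zeta-\zeta_j|)\,(x-x_j)^TB(y-y_j),$$

where the sum runs over the distinct evaluation points. Take $r_0$ so small that the supports of the summands are disjoint and avoid $\zeta^*$.

The diagonal Hessian blocks of each summand have norm at most $3\tau\|B\|$. Hence $f\in\mathcal K(\kappa)$ for small $\tau$. This kernel gives exactly the answers above, and $\nabla f(\zeta^*)=0$. ∎

**Remark 3.1.** The same proof applies if an evaluation returns derivatives of all orders, since $f$ is quadratic near each evaluation point. Elsewhere its third derivatives are very large, so there is no conflict with [16, 4].

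For the randomized method we must solve linear systems with a matrix $A=I+\overline W/\lambda$. Its norm is unrestricted, and it can only be sampled. Products of independent Hessian samples were used in a Neumann series by Agarwal, Bullins, and Hazan [1], but the length of such a series grows with $\|A\|$. We expand instead about the unknown matrix $A^{-1}$. The point of the next lemma is that the symmetrized expansion can be computed, up to a very small error, without knowing $A$.

**Lemma 3.1 (Inversion in the Weak Norm).** *Let $A$ be an invertible $N\times N$ matrix with $\|A^{-1}\|\le1$. Let $0<\epsilon\le1/30$, let $L\ge1$ be an integer, and let $A_i=A+X_i$, $1\le i\le2L$, be independent with $\|X_i\|_w\le\epsilon$. From $\epsilon$ and the $A_i$ alone one can compute a matrix $G$ with the following property. There is a random matrix $\widetilde G$, determined by $A$ and the $A_i$, such that*

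$$\|\widetilde GA-I\|_w\le3\epsilon,\qquad\Pr(G\ne\widetilde G)\le4N\sqrt L\,\epsilon^{L-1}. \tag{7}$$

*Proof.* Let $\Omega=\{1,\dots,2L\}$ and $b\in\mathbb R^N$. Introduce one unknown $g_S\in\mathbb R^N$ for each $S\subset\Omega$ with $|S|=L$. For $|S|>L$, let $g_S$ be the mean of the unknowns indexed by subsets of $S$, so that $g_S=\operatorname{av}_{i\in S}g_{S\setminus i}$, and put

$$\rho_S=\operatorname*{av}_{i\in S}A_i\,g_{S\setminus i}-b .$$

Minimize the strictly convex quadratic function

$$\Psi(g)=\sum_{j=L+1}^{2L}\operatorname*{av}_{|S|=j}|\rho_S|^2+\epsilon^{2L}\operatorname*{av}_{|S|=L}|g_S|^2 .$$

The minimizer depends linearly on $b$. Define $Gb=g_\Omega$.

For the analysis put $e=A^{-1}b$ and $V_i=-A^{-1}X_i$. For a tuple $\pi=(i_1,\dots,i_j)$ of distinct indices put $V_\pi=V_{i_1}\cdots V_{i_j}$, with $V_\emptyset=I$. Let $U_{j,S}$ be the mean of $V_\pi$ over such tuples of length $j$ in $S$. By Lemma 2.1,

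$$\|V_\pi\|_w\le\epsilon^{j},\qquad\|U_{j,S}\|_w\le\epsilon^j,\qquad\|AU_{L+1,S}\|_w\le\epsilon^{L+1}. \tag{8}$$

The last bound uses $AV_i=-X_i$. For every family $g$ and every $|S|>L$, the definition of $\rho_S$ reads

$$g_S=e+A^{-1}\rho_S+\operatorname*{av}_{i\in S}V_i\,g_{S\setminus i}. \tag{9}$$

First we exhibit a family on which $\Psi$ is small. Put $g^\circ_S=\sum_{j=0}^LU_{j,S}\,e$ for $|S|=L$. By averaging, the same formula holds for larger $S$. Since $\operatorname{av}_{i\in S}V_iU_{j,S\setminus i}=U_{j+1,S}$, equation (9) gives $\rho_S^\circ=-AU_{L+1,S}\,e$. Let $Z$ be the sum of $\Psi(g^\circ)$ as $e$ runs through an orthonormal basis. By (8) and Lemma 2.1(i),

$$\mathbb EZ\le N(L\epsilon^{2L+2}+4\epsilon^{2L})\le5NL\epsilon^{2L}.$$

Next let $g$ be the minimizer. Applying (9) $L$ times, starting from $S=\Omega$, we get

$$g_\Omega=\sum_{j=0}^{L-1}\operatorname*{av}_{|\pi|=j}V_\pi\big(e+A^{-1}\rho_{\Omega\setminus\pi}\big)+\operatorname*{av}_{|\pi|=L}V_\pi\,g_{\Omega\setminus\pi}.$$

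Put

$$U=\sum_{j=1}^{L-1}U_{j,\Omega},\qquad Y=\sum_{j=0}^{L-1}\operatorname*{av}_{|\pi|=j}\|V_\pi\|^2+\epsilon^{-2L}\operatorname*{av}_{|\pi|=L}\|V_\pi\|^2 .$$

Then $\|U\|_w\le2\epsilon$ and $\mathbb EY\le3N$. The Cauchy–Schwarz inequality gives

$$|g_\Omega-(I+U)e|^2\le Y\Psi(g)\le Y\Psi(g^\circ).$$

Summing over the basis yields $\|GA-I-U\|_F^2\le YZ$. Hence

$$\mathbb E\|GA-I-U\|_F\le(\mathbb EY\,\mathbb EZ)^{1/2}\le4N\sqrt L\,\epsilon^L .$$

Let $\widetilde G=G$ if $\|GA-I-U\|_F\le\epsilon$, and $\widetilde G=(I+U)A^{-1}$ otherwise. Then (7) follows from the triangle inequality and Markov's inequality. ∎

An error that is small in the weak norm may still have large Euclidean length. We remove it by a recursive form of iterative refinement, using products that are accurate in both norms.

**Lemma 3.2 (From the Weak to the Strong Norm).** *Let $A$, $\epsilon$, and $\widetilde G$ be as in Lemma 3.1. Suppose that a procedure $\mathcal M$, applied to any random vector $h$, returns $Ah+\eta$ with $\|\eta\|_w\le\epsilon\|h\|_w$ and $\|\eta\|_s\le\epsilon\|h\|_s$. Define*

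$$\mathcal S_0(b)=\widetilde Gb,\qquad\mathcal S_{j+1}(b)=h+\mathcal S_j(b-\mathcal M(h)),\quad\text{where }h=\mathcal S_j(b),$$

*with fresh randomness in every call. Then, for every random input $b=Ae$, the error $d=\mathcal S_j(b)-e$ satisfies*

$$\|d\|_w\le3\epsilon\|e\|_w,\qquad\|d\|_s\le3\epsilon\|e\|_s+\beta_j\|e\|_w,\qquad\text{where }\beta_j=(12\epsilon)^j\sqrt N. \tag{10}$$

*Proof.* For $j=0$, use (7) and Lemma 2.1. Assume (10) for $j$, and let $d=h-e$ be the error of the first call. The exact solution for the second call is $e'=-d-A^{-1}\eta$. If that call has error $d'$, then $\mathcal S_{j+1}$ has error $d'-A^{-1}\eta$.

From (10) for the first call,

$$\|\eta\|_w\le2\epsilon\|e\|_w,\qquad\|\eta\|_s\le2\epsilon\|e\|_s+\epsilon\beta_j\|e\|_w,$$

$$\|e'\|_w\le5\epsilon\|e\|_w,\qquad\|e'\|_s\le5\epsilon\|e\|_s+2\beta_j\|e\|_w .$$

Now apply (10) to the second call. We obtain

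$$\|d'-A^{-1}\eta\|_w\le(15\epsilon^2+2\epsilon)\|e\|_w,$$

$$\|d'-A^{-1}\eta\|_s\le(15\epsilon^2+2\epsilon)\|e\|_s+(6+5+1)\epsilon\beta_j\|e\|_w .$$

Since $15\epsilon\le1$, this is (10) for $j+1$. ∎

**Theorem 3.2 (Free Pair).** *There is a randomized method for the free pair with the following property. For every $f\in\mathcal K(\kappa)$, integer $k\ge1$, and $\gamma\in(0,1)$, it finds a point within $2^{-k}R$ of $\zeta^*$, with probability at least $1-\gamma$, using*

$$O\Big(\kappa^4\log^4(N\kappa)\,\exp\big(3\sqrt{\log N}\big)\;k\log(2k/\gamma)\Big)$$

*evaluations.*

*Proof.* By Remark 2.1, we may assume $|\zeta^*|\le1$, and it suffices to reach distance $1/6$ with probability $3/4$. Put

$$t=\sqrt{\log N},\quad\lambda=2\ell^2,\quad\epsilon=\frac{\exp(-t)}{10^5\lambda},\quad L=\lceil t\rceil+1,\quad K=\Big\lceil\Big(\frac{\ell}{\lambda\epsilon}\Big)^2\Big\rceil,$$

and let $A=I+\overline W/\lambda$. Since $\overline W$ is skew, $\|A^{-1}\|\le1$.

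Form each $A_i$ as the mean of $K$ independent copies of $I+W(\xi)/\lambda$. Form $\mathcal M(h)$ by adding to $h$ the mean of $K$ conditionally independent products from Lemma 2.2(iii), divided by $\lambda$. By Lemma 2.2, the hypotheses of Lemmas 3.1 and 3.2 hold.

Starting from zero, perform $\lceil10\lambda\rceil$ steps

$$\zeta^+=\text{the projection of }\ \zeta-\mathcal S_L\big(T(\zeta)/\lambda\big)\ \text{ onto the unit ball}.$$

The actual method uses $G$ in place of $\widetilde G$. It computes at most $11\lambda2^L$ such matrices, and

$$\epsilon^{L-1}\le\frac{10^{-5(L-1)}}{\lambda N}. \tag{11}$$

By (7), the probability that any of them differs from its $\widetilde G$ is below $0.01$. We may therefore analyze the method with $\widetilde G$. Inequality (11) also gives $\beta_L\le\epsilon$, so $\mathcal S_L$ has relative error at most $4\epsilon$ in the strong norm.

Condition on the current point $\zeta$, and put

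$$e=\zeta-\zeta^*,\qquad\rho=T(\zeta)-\overline We,\qquad d=A^{-1}T(\zeta)/\lambda .$$

Here $|e|\le2$ and $T(\zeta^*)=0$. By (1) and Lemma 2.2(i), $e^T\rho\ge|e|^2$ and $|\rho|\le\ell|e|+1$. Since $e-d=A^{-1}(e-\rho/\lambda)$,

$$|e-d|^2\le\Big(1-\frac2\lambda\Big)|e|^2+\frac{2\ell^2|e|^2+2}{\lambda^2}=\Big(1-\frac1\lambda\Big)|e|^2+\frac2{\lambda^2}.$$

In particular $|e-d|\le2$ and $|d|\le4$. The computed step thus differs from $d$ by at most $16\epsilon$ in the strong norm. The projection does not increase the distance to $\zeta^*$, so

$$\mathbb E\big(|\zeta^+-\zeta^*|^2\mid\zeta\big)\le\Big(1-\frac1\lambda\Big)|e|^2+\frac2{\lambda^2}+65\epsilon .$$

The final mean square error is at most $4\exp(-10)+2/\lambda+65\lambda\epsilon<10^{-3}$. By Markov's inequality, the actual method reaches distance $1/6$ with probability above $0.9$.

The number of evaluations is $O(\lambda2^LLK)=O(\ell^4\exp(3t))$. ∎

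For a general $\mathcal A$ the step is no longer a linear solve, and we work with an explicit approximation of $\overline W$. The next lemma combines the hybrid proximal extragradient step of Solodov and Svaiter [19] with least-change updates. Such a combination appears, for minimization, in Jiang, Jin, and Mokhtari [10].

**Lemma 3.3 (Correction of a Model).** *Let $f\in\mathcal K(\kappa)$, let $\mathcal A$ be maximal monotone, and let $|\zeta^*|\le1$. Suppose that we are given $\sigma\ge2\ell$, $K\le N$, and a skew matrix $M$ for which some skew $W^*$ satisfies*

$$\|W^*-\overline W\|\le\sigma/2,\qquad\|W^*-M\|_F\le\sigma\sqrt K. \tag{12}$$

*Then $O(K+\sigma)$ evaluations give, deterministically, a point within $1/6$ of $\zeta^*$.*

*Proof.* By Lemma 2.2(i), for $|\zeta|,|\zeta'|\le10N$,

$$|T(\zeta')-T(\zeta)-W^*(\zeta'-\zeta)|\le\sigma|\zeta'-\zeta|+1. \tag{13}$$

Put $\lambda=8\sigma$ and start from $\zeta=0$. At each step solve

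$$0\in T(\zeta)+(\lambda I+M)d+\mathcal A(\zeta+d).$$

This has a unique solution $d$, and finding it requires no further evaluation. Then compute $\rho=T(\zeta+d)-T(\zeta)-Md$.

- If $|\rho|\le4(\sigma|d|+1)$, *accept*: replace $\zeta$ by the projection of $\zeta+d-\rho/\lambda$ onto the unit ball.
- Otherwise, *correct*: replace $M$ by $M+\Gamma$, where $\Gamma=(\rho d^T-d\rho^T)/|d|^2$.

Let $e=\zeta-\zeta^*$. Monotonicity of $\mathcal A$ and skewness of $M$ give

$$|e+d|\le|e|+|T(\zeta)-T(\zeta^*)-Me|/\lambda .$$

As long as (12) holds, this implies $|\zeta+d|\le4+\sqrt N\le10N$. Thus (13) applies to $\zeta$ and $\zeta+d$.

At a correction, (13) shows that $X=W^*-M$ satisfies $|Xd-\rho|\le|\rho|/4$. Hence

$$\operatorname{tr}X^T\Gamma=\frac{2\rho^TXd}{|d|^2}\ge\frac{3|\rho|^2}{2|d|^2},\qquad\|\Gamma\|_F^2\le\frac{2|\rho|^2}{|d|^2}.$$

It follows that $\|X-\Gamma\|_F^2\le\|X\|_F^2-16\sigma^2$. So (12) persists, and there are at most $K/16$ corrections.

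At an accepted step, $a=\rho-\lambda d$ belongs to $(T+\mathcal A)(\zeta+d)$. By (1), $a^T(e+d)\ge|e+d|^2$. Therefore

$$\begin{aligned}|e-a/\lambda|^2&\le|e|^2-\frac2\lambda|e+d|^2-|d|^2+\frac{|\rho|^2}{\lambda^2}\\&\le|e|^2-\frac2\lambda|e+d|^2-\frac12|d|^2+\frac{32}{\lambda^2}\le\Big(1-\frac1\lambda\Big)|e|^2+\frac{32}{\lambda^2}.\end{aligned}$$

After $\lceil10\lambda\rceil$ accepted steps, $|e|^2\le4\exp(-10)+32/\lambda<1/36$. ∎

**Theorem 3.3 (Nondifferentiable Pair).** *There is a randomized method for* (P), (D) *with the following property. For every $f\in\mathcal K(\kappa)$, all nonempty compact convex sets $C$ and $D$, every integer $k\ge1$, and $\gamma\in(0,1)$, it finds a point within $2^{-k}R$ of $\zeta^*$, with probability at least $1-\gamma$, using*

$$O\big(\kappa N^{1/7}\log(N\kappa)\;k\log(2k/\gamma)\big)$$

*evaluations.*

*Proof.* Normalize as in Remark 2.1, and put $\nu=N^{1/7}$. We show that $O(\nu\log N)$ evaluations give (12), with $\sigma=4\nu\ell$ and $K=\nu$, with probability at least $0.98$. The theorem then follows from Remark 2.1 and Lemma 3.3, whose procedure is stopped if it exceeds its bound on evaluations.

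Divide $W$ and $\overline W$ by $\ell$ for the rest of the proof, and put

$$\Sigma=\mathbb E(W(\xi)-\overline W)(W(\xi)-\overline W)^T .$$

By Lemmas 2.1(ii) and 2.2(ii), $\|\Sigma\|_F\le\sqrt N=\nu^{7/2}$.

We use the robust matrix mean of Minsker [13], keeping the variance matrix in the error bound. Let $\psi(s)=\operatorname{sign}(s)\log(1+|s|+s^2/2)$, so that $\exp(\pm\psi(s))\le1\pm s+s^2/2$. Given a real skew matrix $M$, a number $\theta>0$, and $q$ fresh Gaussian points $\xi_j$, define $M^+$ by

$$\mathrm iM^+=\mathrm iM+\frac1{q\theta}\sum_{j=1}^q\psi(\theta H_j),\qquad H_j=\mathrm i\,(W(\xi_j)-M).$$

The $H_j$ are Hermitian and $\psi$ is odd, so $M^+$ is real and skew. With $\Delta=\overline W-M$, we have $\mathbb EH_j=\mathrm i\Delta$ and $V:=\mathbb EH_j^2=\Sigma+\Delta\Delta^T$. Operator monotonicity of the logarithm gives

$$\log\mathbb E\exp(\pm\psi(\theta H_j))\preceq\pm\mathrm i\theta\Delta+\tfrac12\theta^2V .$$

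For a fixed Hermitian $H$ and a random Hermitian $X$, Lieb's concavity theorem gives $\mathbb E\operatorname{tr}\exp(H+X)\le\operatorname{tr}\exp(H+\log\mathbb E\exp X)$; see [20, Corollary 3.3]. Applying this $q$ times, we obtain

$$\mathbb E\operatorname{tr}\exp\big(\pm\mathrm i\,q\theta(M^+-\overline W)-\tfrac12q\theta^2V\big)\le N .$$

Put $t=\log(10^3N^2)$. By Markov's inequality, except with probability $2/(10^3N)$,

$$\pm\mathrm i\,(M^+-\overline W)\preceq\frac\theta2\Sigma+\Big(\frac\theta2\|\Delta\|^2+\frac t{q\theta}\Big)I. \tag{14}$$

Start with one sample $M=W(\xi)$. By Lemma 2.1(i), $\|\Delta\|\le s:=10\sqrt N$ with probability at least $0.99$. While $s\ge\nu^{3/2}$, use

$$\theta=\frac1{4s\sqrt\nu},\qquad q=\lceil16t\sqrt\nu\,\rceil .$$

The right side of (14) then has norm at most $s/8+s/8+s/4$, so we may replace $(M,s)$ by $(M^+,s/2)$.

Once $s<\nu^{3/2}$, make a last round with $\theta=\nu^{-2}$ and $q=\lceil t\nu\rceil$. There are at most $3N$ rounds, so the total probability of failure is at most $0.02$. The number of samples is $O(\sqrt\nu\log^2N+\nu\log N)=O(\nu\log N)$. The final matrix $M$ satisfies

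$$\pm\mathrm i\,(M-\overline W)\preceq\tfrac12\nu^{-2}\Sigma+2\nu I .$$

By Weyl's monotonicity theorem, the eigenvalues $\mu_j$ of $\mathrm i(M-\overline W)$ obey

$$\sum_j(|\mu_j|-2\nu)_+^2\le2\,\big\|\tfrac12\nu^{-2}\Sigma\big\|_F^2\le\nu^3 .$$

Truncate these eigenvalues to $[-2\nu,2\nu]$, and call the resulting matrix $\mathrm i(W^*-\overline W)$. Truncation is an odd function, so $W^*$ is real and skew. Moreover, $\|W^*-\overline W\|\le2\nu$ and $\|W^*-M\|_F\le\nu^{3/2}$. Restoring the factor $\ell$ gives (12). ∎

**Remark 3.2.** For $n=m$ and fixed $\kappa$, the order in Theorem 3.1 is exact. Let $M$ be the skew part of the matrix with columns $T(e_j)-T(0)$, where the $e_j$ are the coordinate vectors. Lemma 2.2(i) gives (12) with $W^*=\overline W$, $\sigma=2\ell$, and $K=N$. Thus $O(N+\ell)$ evaluations halve the error deterministically.

## 4. SPECIAL CASES

The kernel belongs to $\mathcal K(\kappa)$ throughout this section.

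(i) For $C=\{0\}$ and $D=\{0\}$, (P) and (D) are the programs of Bector and Chandra [3]. If their saddle point has positive coordinates, it is also the saddle point of the free pair, and Theorem 3.2 applies. With $\zeta_0=(1,\dots,1)$ and $R=1$, the kernels of Theorem 3.1 have such a saddle point. The separation between order $N$ and $N^{o(1)}$ therefore occurs within this subclass of the pair in [8], for $n=m$ and fixed $\kappa>1$.

(ii) Setting $p=0$, $r=0$ and adding $x\ge0$, $v\ge0$ gives the first-order pair of Mond and Schechter [15]. Weak duality then follows from convexity and concavity alone. Hence Theorem 3.3 approximates the common part $(x^*,y^*)$ of optimal solutions of both programs, with no further hypothesis.

(iii) For ellipsoids $C$ and $D$, the support functions are the terms $(x^TAx)^{1/2}$ and $(y^TBy)^{1/2}$ of [8, Remark 4.1]. The count in Theorem 3.3 does not depend on the positive semidefinite matrices $A$ and $B$.

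**Remark 4.1.** We do not claim that either randomized bound is optimal. We do not know whether a power of $\log N$ suffices for the free pair, or whether sign constraints and support functions force a positive power of $N$.
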